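\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Logarithmic Approximation for Energy-Efficient Flow Scheduling
and Routing with Hard Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A link in a data center network draws idle power while it is on, and
further power that grows superlinearly with its rate. Wang et al.\ asked
how to route and schedule $n$ flows with release times and hard deadlines
so as to minimize the resulting energy. Their approximation ratio is
polynomial in $n$ and in the spread of the time intervals. We give a
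randomized polynomial-time algorithm with expected ratio $O(\log m)$ on
every undirected network of $m$ identical links with power function
$\sigma+\mu x^\alpha$, for every fixed $\alpha>1$. Flow sizes and time
windows are arbitrary, each flow follows one path, and all deadlines are
met. As in the earlier algorithm, flows share links and no maximum link
rate is enforced. The exponent $\alpha$ affects only the constant factor.
Even for unit flows with a common time window, the best published ratio
known to us is $O(\log^\alpha n)$. We also show that our rounding is
optimal, up to a factor $O(\log\log m)$, relative to the fractional cost
against which it is measured.
\end{abstract}

\section{Introduction}

Switching links off rewards concentrating traffic, while scaling their
speed rewards spreading it. Deadlines add a third consideration, since two
flows compete for a link only if they use it at the same time. Wang, Zhang,
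Zheng, Vasilakos, Ren and Liu \cite{Wang} combined these features in the
Deadline-Constrained Flow Scheduling and Routing (DCFSR) problem. Their main
theorem states the ratio
\[
O\big(\lambda^\alpha(n^2\log D)^{\alpha-1}\big).
\]
Here $D$ is the largest flow density, and $\lambda$ is the time horizon
divided by the smallest gap between distinct release times or deadlines.

Much better ratios are known for static traffic, where all flows are
present at once. For unit demands, Antoniadis \emph{et al.}\ \cite{AIK}
obtain $O(\log^\alpha n)$. Two obstacles separate this result from a
logarithmic ratio for DCFSR. \emph{i)} The load of a link is now a function
of time. One set of links must serve many traffic patterns, and a flow must
keep its path through all of them. \emph{ii)} A logarithmic loss in
congestion is raised to the power $\alpha$ in the energy. To avoid this,
congestion has to be constant in the $\alpha$-th moment.

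We address both obstacles by rerouting only the traffic on lightly loaded
links. This traffic is cut into short hops, and the paths of a random
sample of hops are switched on. A hop is served by starting a random walker
at each of its ends and coupling the two so that they stop at the same
place. The law of a walker depends only on its starting point, so a single
congestion bound covers all times. One entropy budget, shared by all hop
lengths, shows that most couplings succeed.

Our contributions, for fixed $\alpha>1$ and identical undirected links
without a rate cap, are as follows.
\emph{i)} We approximate DCFSR within $O(\log m)$ in expectation,
independently of $n$, $\lambda$ and $D$ (Theorem~\ref{thm:main}). When $m$
is polynomial in $n$, this also improves the static ratio of \cite{AIK} on
identical links.
\emph{ii)} Combining this with a simple reduction gives
$O(\min\{\log m,\,n^{\alpha-1}\log 2n\})$, which improves on \cite{Wang}
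for networks of every size (Corollary~\ref{cor:min}).
\emph{iii)} We show that the loss in our rounding cannot be reduced below
order $\log m/\log\log m$ (Theorem~\ref{thm:gap}).

Section~\ref{sec:model} fixes the model. Section~\ref{sec:sched} removes the
choice of rates. Section~\ref{sec:route} builds a structured fractional
routing, and Section~\ref{sec:approx} rounds it. Section~\ref{sec:related}
reviews related work and the origin of our tools, and
Section~\ref{sec:conc} concludes.

\section{The Model}\label{sec:model}

\subsection{The Network}

The network is a connected undirected multigraph $G=(V,E)$ with $m\ge2$
links. We put $L=\lceil\log_2m\rceil$ and write $\partial S$ for the links
leaving a node set $S$. A link that is ever used stays on throughout the
horizon $[T_0,T_1]$ and draws power $\sigma+\mu x^\alpha$ at rate $x$. Other
links draw nothing. Here $\sigma\ge0$, $\mu>0$, and $\alpha>1$ is fixed.
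Hidden constants depend only on $\alpha$. Running times count operations on
real numbers, including powers and exponentials.

The model of \cite{Wang} also has a maximum rate $C$, which its
approximation algorithm does not guarantee to respect. We do not enforce it
either. With a hard cap, even feasibility contains the edge-disjoint paths
problem.

\subsection{The Flows}

Flow $i\in\{1,\dots,n\}$ has a source, a different destination, a size
$w_i>0$ and a span $[r_i,d_i]\subseteq[T_0,T_1]$. Its density is
$D_i=w_i/(d_i-r_i)$. A schedule gives each flow one path, and every link of
that path must transmit $w_i$ units of the flow during its span. The rate
of a link is the sum of the rates of its flows, as in the approximation
algorithm of \cite{Wang}.

We assume $\sigma>0$ unless stated otherwise. After rescaling the units of
data and energy, a schedule that uses the link set $E_a$ has energy
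\begin{equation}\label{eq:energy}
|E_a|+\sum_{e\in E}\int x_e(t)^\alpha\,dt ,
\end{equation}
where $x_e(t)$ is the rate of $e$. DCFSR asks for the minimum, denoted
$\OPT$.

\section{Flow Scheduling on Given Routes}\label{sec:sched}

Let $s_i=D_i\one_{[r_i,d_i]}$. Sending flow $i$ at rate $s_i$ on its whole
path meets its deadline. This is the Average Rate rule of Yao, Demers and
Shenker \cite{YDS}. We include a short proof of its guarantee for all
$\alpha>1$.

\begin{lemma}\label{lm:avr}
Replacing the rates of any schedule by the rates $s_i$ increases its energy
by a factor $O(1)$.
\end{lemma}
\begin{proof}
Fix a link with original rate $x$, and let $g\ge0$. On each span, the
uncentered maximal function $g^*$ is at least the average of $g$ over that
span. Summing over the flows of the link gives
\[
\int g\sum_i s_i\le\int g^*x\le\|g^*\|_{\alpha'}\|x\|_\alpha ,
\]
where $\alpha'=\alpha/(\alpha-1)$. The Hardy--Littlewood maximal inequality
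states that $\|g^*\|_{\alpha'}=O(\|g\|_{\alpha'})$. By duality,
$\|\sum_i s_i\|_\alpha=O(\|x\|_\alpha)$.
\end{proof}

All schedules that we construct use these rates.

\section{Joint Flow Scheduling and Routing}\label{sec:route}

\subsection{Problem Formulation}

A vector $\xi\in\mathbb R_+^n$ specifies an amount of each flow. Put
$\xi(t)=\sum_i\xi_is_i(t)$, let $\|\xi\|$ be the $L_\alpha$ norm of this
function, and define
\[
\kappa(\xi)=\sum_i\xi_i\|s_i\|_\alpha^\alpha,\qquad
N(\xi)=\|\xi\|+\kappa(\xi).
\]
The function $N$ is monotone, homogeneous and subadditive. For a $0/1$
vector we have
\begin{equation}\label{eq:01}
\kappa(\xi)\le\|\xi\|^\alpha\le n^{\alpha-1}\kappa(\xi),\quad
N(\xi)\le1+2\|\xi\|^\alpha .
\end{equation}

\begin{definition}
A \emph{strand} is an oriented path together with a positive multiple of a
coordinate vector. The \emph{load} of a collection of strands on a link is
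the sum of the vectors of the strands using it, in either direction. Two
collections are \emph{equivalent} if each flow has the same net outflow at
each node in both. A \emph{fractional routing} is a collection that sends
one unit of each flow from its source to its destination.
\end{definition}

Path decomposition turns any collection into an equivalent one with $O(m)$
simple nontrivial paths per flow, without increasing a load or creating a
new endpoint. In a fractional routing it gives each flow a probability
distribution on source--destination paths. We denote a fractional routing
by its loads $x=(x_e)$.

Let $x^*$ be the routing of an optimal schedule and $E^*$ its link set. By
Lemma~\ref{lm:avr},
\[
\Phi^*:=|E^*|+\sum_e\|x_e^*\|^\alpha=O(\OPT).
\]
To estimate the rate-dependent energy we use the convex function
\[
\Psi(x)=\sum_e\big(\|x_e\|^\alpha+\kappa(x_e)\big).
\]

\subsection{Preliminaries}

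Rosenthal's inequality \cite{Ros} states that independent nonnegative random
variables satisfy
\begin{equation}\label{eq:ros}
\Ex\Big(\sum Z_i\Big)^\alpha
=O\Big(\Big(\sum\Ex Z_i\Big)^\alpha+\sum\Ex Z_i^\alpha\Big).
\end{equation}
Applying it to each link at each time, and integrating, gives the following.

\begin{lemma}\label{lm:round}
Let $x$ be a fractional routing supported on $H\subseteq E$. If the flows
draw their paths independently from $x$, the expected energy is at most
$|H|+O(\Psi(x))$.
\end{lemma}

The next lemma lets us measure unserved traffic by a linear function.

\begin{lemma}\label{lm:lin}
For each $X\in\mathbb R_+^n$ there is a nonnegative linear functional $z_X$
with $z_X(X)=N(X)$ such that, for $0\le Y\le X$ and $0<\eta\le1$,
\[
N(Y)\le\eta N(X)+\eta^{1-\alpha}z_X(Y).
\]
\end{lemma}
\begin{proof}
Take $z_0=0$, and otherwise
\[
z_X(Y)=\|X\|^{1-\alpha}\int Y(t)X(t)^{\alpha-1}dt+\kappa(Y).
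\]
The claim is clear if $\|Y\|\le\eta\|X\|$. In the other case it follows from
\begin{equation}\label{eq:grad}
\|Y\|^\alpha\le\int Y(t)X(t)^{\alpha-1}dt
\end{equation}
on dividing by $\|Y\|^{\alpha-1}\ge(\eta\|X\|)^{\alpha-1}$.
\end{proof}

We also need a standard form of multiplicative weights \cite{AHK}.

\begin{lemma}\label{lm:mw}
Suppose that, for any probability vector $\pi$ on $E$, an oracle returns
$a\in\mathbb R_+^E$ with $\pi\cdot a\le1$. Then $k=\lceil2m\ln m\rceil$
calls produce vectors whose average is at most $5$ in every coordinate.
\end{lemma}
\begin{proof}
Let $A$ be the sum of the answers so far, and let $\pi_e$ be proportional
to $\exp(A_e/2m)$. Query the mean of $\pi$ and the uniform distribution. The
answer satisfies $\pi\cdot a\le2$ and $a_e\le2m$, so $\sum_e\exp(A_e/2m)$
grows by a factor at most $1+2/m$. At the end,
$A_e/2m\le\ln m+2k/m$.
\end{proof}

\subsection{A Structured Fractional Routing}

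A \emph{skeleton} is a link set $F$ that connects the two ends of every
flow. For a component $K$ of $(V,F)$, let $x^K$ be the restriction of $x$ to
the flows with ends in $K$. We will round the components separately, so we
need a cost that charges each of them for the links it uses:
\[
\Gamma_F(x)=\sum_e\Big(\|x_e\|^\alpha+\sum_KN(x_e^K)\Big).
\]
This function is convex in $x$, is at least $\Psi(x)$, and does not increase
when links are added to $F$. We make it small by prize-collecting
clustering, due to Bateni, Hajiaghayi and Marx.

\begin{theorem}[\cite{BHM}; see also {\cite[Sec.~7]{FKM}}]\label{thm:pc}
Given a graph with unit link lengths and node potentials $\phi_v\ge0$, one
can find in polynomial time a link set $Z$ with $|Z|\le2\sum_v\phi_v$ and
the following property. For every link set $A$ there is a node set $Q$ with
$\sum_{v\in Q}\phi_v\le|A|$ such that any two nodes outside $Q$ that are
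connected by $A$ are connected by $Z$.
\end{theorem}

\begin{lemma}\label{lm:skel}
One can find in polynomial time a skeleton $F$ and a fractional routing $x$
with $|F|=O(L\Phi^*)$ and $\Gamma_F(x)=O(\Phi^*)$.
\end{lemma}
\begin{proof}
We may assume that $|E^*|$ is known: try its $m$ possible values and keep
the output minimizing $|F|+L\Gamma_F(x)$. Start with a $2$-approximate
Steiner forest $F$ \cite{GW}. There are at most $m+1$ components, so
\eqref{eq:01} gives $\Gamma_F(x^*)=O(m\Phi^*)$.

In one iteration, find $x$ minimizing $\Gamma_F$ within a factor $2$ by
convex programming. Split $\Gamma=\Gamma_F(x)$ into the shares
\[
\beta_K=\sum_e\Big(N(x_e^K)+\int x_e^K(t)\,x_e(t)^{\alpha-1}dt\Big).
\]
Contract each component $K$ and give it potential
$2^{\alpha+1}|E^*|\beta_K/\Gamma$. Add the set $Z$ of Theorem~\ref{thm:pc}
to $F$. It has $O(|E^*|)$ links.

Let $Q$ be the set of components that the theorem gives for $A=E^*$. Route
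the flows of $Q$ by $x$ and the others by $x^*$. By \eqref{eq:grad}, the
first part alone has $\Gamma_{F\cup Z}$-cost at most
$\sum_{K\in Q}\beta_K\le2^{-\alpha-1}\Gamma$. In the second part, flows
sharing a link are connected by $E^*$, so they lie in one new component. By
\eqref{eq:01}, this part alone costs at most $3\Phi^*$. Together they cost
at most $2^{\alpha-1}$ times the sum of these bounds. The next iteration
therefore finds a routing of cost at most $\Gamma/2+3\cdot2^\alpha\Phi^*$,
and $O(L)$ iterations suffice.
\end{proof}

We now divide the strands into \emph{settled} ones, whose links are
switched on, and \emph{pending} ones.

\begin{lemma}\label{lm:conf}
Let $F$ be a skeleton, $x$ a fractional routing and $\Gamma=\Gamma_F(x)$. In
polynomial time one can find a forest $F'$, a link set $H_0\supseteq F'$
with $|H_0|=O(|F|+L\Gamma)$, and a fractional routing such that:

(a) The settled load vanishes outside $H_0$. It is at most $x_e+\zeta_e$,
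where $N(\zeta_e)\le\one_{F'}(e)/L$.

(b) Every pending strand has both ends in one tree $K$ of $F'$. If $y^K$ is
the load of the pending strands of $K$, then $\sum_KN(y_e^K)\le1/L$ for each
$e$, and $\sum_{e,K}N(y_e^K)\le\Gamma$.
\end{lemma}
\begin{proof}
Put $a_e=\sum_KN(x_e^K)+\one_F(e)/L$, summing over the components of $F$.
Call $e$ \emph{heavy} if $a_e\ge1/L$, and a node set $S$ \emph{active} if
$a(\partial S)\ge1/L$.

We grow clusters as in \cite{GW}. Begin with singletons, and raise a
variable $\psi_S$ at unit speed for each current active cluster $S$. When a
link $e$ between two clusters reaches
$\sum_{S:e\in\partial S}\psi_S=1$, select it and merge them. Stop when no
current cluster is active. The clusters ever formed are laminar. While one
of them is inactive and has exactly one selected link in its boundary,
delete that link. Let $F'$ be the remaining forest, counting isolated nodes
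as trees.

Contracting the clusters of any moment turns $F'$ into a forest with no
inactive leaf. Hence the active clusters have average degree at most $2$,
and
\[
|F'|\le2\sum_S\psi_S\le2L\sum_S\psi_Sa(\partial S)\le2La(E).
\]
Let $H_0$ consist of $F'$ and the heavy links. Then
$|H_0|\le3La(E)\le3(|F|+L\Gamma)$.

Let $\mathcal D$ be the family of inactive clusters crossed by no link of
$F'$. It includes all maximal clusters. Let $S(v)$ be its smallest member
containing $v$. We claim that $v$ and $v'$ lie in the same tree exactly when
$S(v)=S(v')$. Necessity is clear. Conversely, if $S(v)=S(v')=S$, then before
the deletions a selected path joined $v$ and $v'$ inside $S$. The first
deletion on this path would be caused by a member of $\mathcal D$ that the
path crosses exactly once. That member would lie strictly inside $S$ and
contain $v$ or $v'$, a contradiction. Write $S_K$ for the common value of
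$S(v)$ on a tree $K$.

No heavy link crosses a member of $\mathcal D$, so its ends lie in one tree.
In particular, each component of $F$ lies within the node set of one tree.
From now on $K$ ranges over the trees of $F'$. By subadditivity, this does
not increase $\sum_KN(x_e^K)$.

Decompose $x$ into source--destination strands. Those of $K$ that leave
$S_K$ have a total vector of $N$-value at most $a(\partial S_K)<1/L$. Move
them onto the tree $K$ and settle them. On every other strand of $K$, settle
the heavy links whose ends lie in $K$. The remaining subpaths have their
ends in $K$ and are pending. This gives (a) and $y^K\le x^K$.

It remains to bound the pending load of a heavy link $e$, say with ends in
$K_0$. The tree $K_0$ contributes nothing. Any other contributing tree $K$
has $S_K\supsetneq S_{K_0}$, so its nodes lie outside $S_{K_0}$. Its strands
through $e$ therefore cross $\partial S_{K_0}$, and
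$\sum_KN(y_e^K)\le a(\partial S_{K_0})<1/L$.
\end{proof}

\section{A Logarithmic Approximation for DCFSR}\label{sec:approx}

\subsection{The Algorithm}

The algorithm works in rounds. Each round rewrites the pending strands of
each tree in the following form and then settles most of them.

\begin{definition}
A \emph{hop system} on a tree $K$ consists of sites and hops. A \emph{site}
$v$ has an \emph{anchor} node in $K$ and a \emph{level}
$j_v\in\{0,\dots,J-1\}$. A \emph{hop} $p$ joins two distinct sites of the
same level $j_p$. It carries a strand $(P_p,\xi_p)$ between their anchors,
whose path may be trivial, and a number $h_p\ge0$. We put
\[
\omega_v=N\Big(\sum_{p\ni v}\xi_p\Big),\qquad
b_v=\omega_v+\sum_{p\ni v}h_p,
\]
and $B=\sum_v2^{j_v}b_v$. The \emph{average} of $k$ hop systems is their
disjoint union with all $\xi_p$ and $h_p$ divided by $k$.
\end{definition}

A hop of level $j$ will have length $O(2^j)$, and $h_p$ is the intensity
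with which we sample it. We use the constants
\[
c=810,\quad \delta=\frac{(4c)^{1-\alpha}}4,\quad \eta=\frac\delta{36},\quad
\epsilon=\frac{\delta\,\eta^{\alpha-1}}{2\cdot38\cdot68}.
\]
Algorithm~\ref{alg} lists the steps. Its output uses the rates $s_i$, so it
meets every deadline whatever the random choices are.

\begin{algorithm}[t]
\caption{\textbf{Sample-and-Mix}}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $F$ and $x$ (Lemma~\ref{lm:skel}).
\STATE Compute $F'$, $H_0$ and the pending strands (Lemma~\ref{lm:conf}).
Set $H\leftarrow H_0$ and $R\leftarrow\lceil\alpha L\rceil$.
\FOR{$r=0,\dots,R-1$, with $\tau=2^{-r}/L$,}
\FOR{each tree $K$ of $F'$ with pending strands}
\STATE Turn them into a hop system (Lemma~\ref{lm:hop}). Replace it by the
average of $\lceil B/(\epsilon^4\tau)\rceil$ copies of itself.
\STATE Sample each hop $p$ independently with probability
$q_p=h_p/(\epsilon^4\tau)$. Add the sampled paths to $H$.
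\STATE Compute the fractions $f_p$ (Lemma~\ref{lm:mix}). The new pending
strands are a path decomposition of the strands $(P_p,f_p\xi_p)$.
\ENDFOR
\ENDFOR
\STATE Minimize $\Psi$ within a factor $2$ over fractional routings in $H$.
Draw a path for each flow $i$ independently from this routing, and send the
flow at rate $s_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

We first construct the hop system. Part (b) below keeps the sampled paths
from piling up on a link. Part (c) shows that serving most hops, weighted by
$2^{j_p}h_p$, removes most of the pending load.

\begin{lemma}\label{lm:hop}
Consider simple nontrivial strands with ends in $K$ and load $y$. Let
$u_e=N(y_e)$, $U=\sum_eu_e>0$ and $\tilde u_e=u_e+U/m$. One can find in
polynomial time a hop system with $m^{O(1)}$ sites and $J=O(L)$ whose strands
are equivalent to the given ones, such that:

(a) $B\le68U$.

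(b) For each link $e$,
\[
N\Big(\sum_{p:e\in P_p}\xi_p\Big)+\sum_{p:e\in P_p}h_p\le c\,\tilde u_e .
\]

(c) For all choices of $f_p\in[0,1]$,
\[
\sum_eN\Big(\sum_{p:e\in P_p}f_p\xi_p\Big)
\le18\eta U+\eta^{1-\alpha}\sum_p2^{j_p}h_pf_p .
\]
Equivalence and properties (a)--(c) are preserved by averaging.
\end{lemma}
\begin{proof}
The last statement follows from the homogeneity and subadditivity of $N$.
Given a probability vector $\pi$ on $E$, we build a system that satisfies
(a), (c) and a $\pi$-average of (b).

Subdivide each link $e$ into
$\ell_e=1+\lfloor U\pi_e/\tilde u_e\rfloor\le m+1$ links, each inheriting
the load $y_e$. In the resulting graph $G'$,
\[
\sum_{g}N(y_g)=\sum_e\ell_eu_e\le2U .
\]
For each node $v$ of $G'$, fix a shortest path to the original nodes of $K$.
Its end is the anchor of $v$. Let $\rho(v)$ be one plus its length. The
function $\rho$ changes by at most one along a link.

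Give the nodes of a strand, in order, consecutive half-open intervals of
lengths $2/\rho(v)$. Mark a node if its interval meets a uniformly random
translate of $\mathbb Z$. Both ends of the strand are marked, and $v$ is
marked with probability at most $2/\rho(v)$. Nodes within $\rho(v)$ steps of
$v$ have intervals of length at least $1/\rho(v)$. Hence the next mark in
either direction, if the strand continues, is within $\rho(v)$ steps.
Consecutive marks $v,v'$ with $\rho(v)\le\rho(v')$ are thus at most
$\rho(v)$ steps apart, and $\rho(v')\le2\rho(v)$.

For each strand and each pair $v,v'$ that can be consecutive marks on it,
create a hop $p$. Its vector is that of the strand, multiplied by the
probability of this event. Its level is
$j=\lfloor\log_2\min\{\rho(v),\rho(v')\}\rfloor$, and its sites are $(v,j)$
and $(v',j)$. Sites are shared between strands. To form $P_p$, extend the
subpath between the marks by the fixed paths to their anchors, and erase
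loops. The result has at most $8\cdot2^j$ links in $G'$. As it is simple and
joins original nodes, it is also a path of $G$. For each outcome of the
marking, these paths concatenate to a walk between the ends of the strand,
which proves equivalence.

Let $X_v$ be the total vector of the hops with a mark at $v$. A mark belongs
to at most two hops, so $X_v\le(4/\rho(v))\sum_{g\ni v}y_g$. Therefore
\begin{equation}\label{eq:rho}
\sum_v\rho(v)N(X_v)\le16U .
\end{equation}
Let $\hat y$ be the load of the new strands. The subpaths between marks
contribute at most $y$, and the fixed path from $v$ carries at most $X_v$.
Thus $\sum_gN(\hat y_g)\le18U$, summing over the links of $G'$. With the
functionals of Lemma~\ref{lm:lin}, define
\[
h_p=2^{-j_p}\sum_{g\in P_p}z_{\hat y_g}(\xi_p),
\]
again summing in $G'$. Then
$\sum_p2^{j_p}h_p=\sum_gN(\hat y_g)\le18U$, and applying
Lemma~\ref{lm:lin} to each link of $G'$ gives (c).

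A site $(v,j)$ has $2^j\le\rho(v)$ and $\omega_{(v,j)}\le N(X_v)$. By
\eqref{eq:rho}, the terms $\omega$ contribute at most $32U$ to $B$. The
terms $h$ contribute at most $36U$, which proves (a).

Finally, let $A_e$ be the left side of (b). Then
\[
\sum_e\frac{\pi_eA_e}{\tilde u_e}\le\frac1U\sum_e\ell_eA_e
\le18+8\cdot18=162 .
\]
Apply Lemma~\ref{lm:mw} to the vectors $(A_e/(162\tilde u_e))_e$ and average
the systems obtained. This gives (b) with $c=5\cdot162$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lm:mix}
Consider a hop system on $K$ with $m^{O(1)}$ sites, $J=O(L)$, and
$b_v\le\epsilon^4\tau$ for all $v$. Sample its hops independently with
probabilities $q_p=h_p/(\epsilon^4\tau)$, and let $Z_e$ count the sampled
paths through $e$. From the sample one can compute in polynomial time
fractions $f_p\in[0,1]$ such that:

(a) The strands $(P_p,(1-f_p)\xi_p)$ are equivalent to a collection whose
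load on each link $e$ has $N$-value $O(\tau L)(\one_K(e)+Z_e)$.

(b) $\Ex\sum_p2^{j_p}h_pf_p\le38\epsilon B$.
\end{lemma}
\begin{proof}
\emph{Step 1: blocks.}
If the sites of a level have total $b$-value less than $\tau$, route all its
hops in $K$ and set $f_p=0$. Together these levels add at most $J\tau$ to
the $N$-value on a tree link. Discard them, and assume that some level
remains.

Let $\Omega$ be the set of remaining sites, listed in a depth-first preorder
of their anchors in $K$. For each remaining level $j$, cut the \emph{whole}
list into intervals, called $j$-\emph{blocks}, so that the level-$j$ sites
of each block have total $b$-value in $[\tau,3\tau]$. A greedy scan does
this. If there are $k_j$ such blocks, then
\begin{equation}\label{eq:kj}
\tau\sum_j2^jk_j\le B .
\end{equation}
Put $\Delta=3\epsilon^{-5}$ and
$T=\lceil\epsilon^{-3}\ln|\Omega|\rceil=O(L)$. A $j$-block is
\emph{crowded} if more than $\Delta$ sampled level-$j$ hops have an end in
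it. The expected number is at most $3\epsilon^{-4}$, so a block is crowded
with probability at most $\epsilon$.

Fix the sample and a probability vector $\pi$ on $E$. We construct a routing
for this $\pi$, and average over such routings in Step~6. Give a tree link
$e$ the length $\pi_eB/(2\tau)$. Define the \emph{mass} $M(v)$ of a site as
$2^{j_v}b_v/\tau$ plus the tree distance from its anchor to the anchor of
the next site, if there is one. A depth-first traversal uses each link at
most twice, so
\[
M(\Omega)\le2B/\tau .
\]
Every $j$-block $I$ has $M(I)\ge2^j$, and any two of its anchors are within
distance $M(I)$. Call $I$ \emph{open} if it is not crowded and
$M(I)\le2^jJ/\epsilon$. A level-$j$ hop is \emph{open} if both its ends lie
in open $j$-blocks. A \emph{bridge} is a sampled open hop between two
different blocks.

\emph{Step 2: walkers.}
A walker moves between sites in stages. In stage $j$ it does nothing if its
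$j$-block is not open. Otherwise it takes $T$ steps. In a step from block
$I$, it crosses each level-$j$ bridge at $I$ with probability
\[
\frac{2^j}{2\Delta M(I)},
\]
and stays in place with the remaining probability. The probability of
leaving is at most $2^j/(2M(I))\le1/2$. After the last step it moves to a
site of its current block, chosen in proportion to mass. Moves inside a
block, including the move to the end of a bridge, follow the tree $K$. A
bridge $p$ is crossed along $P_p$.

Step~4 will choose a number $t_j<T$ for each level. If a site $v$ of level
$j$ lies in an open $j$-block, \emph{the walker of $v$} starts at $v$ and
performs stage $j$ with only $t_j$ steps. It then performs the full stages
of all lower remaining levels, in decreasing order.

Let $\nu_I^t$ be the law of the final site of a walker that is in the open
$j$-block $I$ with $t$ steps of stage $j$ left. For an open hop $p$ between
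$I$ and $I'$, let $f_p$ be the total variation distance between
$\nu_I^{t_j}$ and $\nu_{I'}^{t_j}$. For the hops that are not open, let
$f_p=1$.

The walkers of the two ends of an open hop can be coupled to finish at the
same site with probability $1-f_p$. On this event, one trajectory followed
by the reverse of the other joins the anchors of $p$. This routes
$(1-f_p)\xi_p$. Let $\varphi_v(e)$ be the expected number of times that the
walker of $v$ traverses $e$, taken as zero if $v$ has no walker. The load on
$e$ is at most $\sum_v\varphi_v(e)\sum_{p\ni v}\xi_p$, so its $N$-value is
at most
\begin{equation}\label{eq:scalar}
\sum_v\omega_v\varphi_v(e).
\end{equation}
This bound no longer involves the spans of the flows.

\emph{Step 3: congestion.}
Give the walker of $v$ the weight $\omega_v$. The steps of stage $j$ are
reversible with respect to the masses of the open $j$-blocks, and the last
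move distributes weight in proportion to mass. So neither increases the
maximum ratio of expected weight to mass. The walkers that start in stage
$i$ add at most $3\tau\le3\tau2^{-i}M(I)$ to an $i$-block $I$. Summing over
$i\ge j$, the expected weight in an open $j$-block $I$ is at most
$6\tau2^{-j}M(I)$ throughout stage $j$.

Each bridge is therefore crossed by expected weight at most
$3\tau/\Delta\le\tau$ per step and direction. Bridge crossings contribute at
most $2T\tau Z_e$ to \eqref{eq:scalar}.

Let $A_e$ be the contribution of the moves inside blocks. A step of stage
$i$ has expected tree length at most $M(I)\cdot2^i/(2M(I))=2^i/2$. The last
move has length at most $2^iJ/\epsilon$. The walker of $v$ thus travels
expected tree length at most $2^{j_v}(T+2J/\epsilon)$. Since
$\sum_v2^{j_v}\omega_v\le B$, our choice of lengths gives
\begin{equation}\label{eq:tree}
\sum_e\pi_eA_e\le2\tau(T+2J/\epsilon)=O(\tau L).
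\end{equation}

\emph{Step 4: the ends of bridges have similar laws.}
We view $\sqrt\nu$ as a unit vector in $\mathbb R^\Omega$, and define
\[
W_j^t=\sum_{II'}\Big\|\sqrt{\nu_I^t}-\sqrt{\nu_{I'}^t}\Big\|_2^2 ,
\]
summing over the level-$j$ bridges. Let $\Ent$ be Shannon entropy with
natural logarithms. The inequality $\ln z\le z-1$ gives
$\mathrm{KL}(\nu\|\bar\nu)\ge\|\sqrt\nu-\sqrt{\bar\nu}\|_2^2$. For
$\bar\nu=(\nu+\nu')/2$ it follows that
\begin{align*}
2\Ent\bar\nu-\Ent\nu-\Ent\nu'
&=\mathrm{KL}(\nu\|\bar\nu)+\mathrm{KL}(\nu'\|\bar\nu)\\
&\ge\tfrac12\|\sqrt\nu-\sqrt{\nu'}\|_2^2 .
\end{align*}
The law $\nu_I^{t+1}$ is a convex combination of $\nu_I^t$ and the midpoints
$(\nu_I^t+\nu_{I'}^t)/2$, one per bridge at $I$. Each midpoint has
coefficient $2^j/(\Delta M(I))$. By concavity of entropy, summing over the
open $j$-blocks,
\begin{equation}\label{eq:gain}
\sum_IM(I)\big(\Ent\nu_I^{t+1}-\Ent\nu_I^t\big)\ge\frac{2^j}{2\Delta}W_j^t .
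\end{equation}

Let $\Pi_j$ be the sum, over $v\in\Omega$, of $M(v)$ times the entropy of
the final site when the full stages of all levels at most $j$ are run from
$v$. Then $\Pi_{-1}=0$ and $\Pi_{J-1}\le M(\Omega)\ln|\Omega|$. For an open
$j$-block $I$, the law $\nu_I^0$ is the mass-weighted average of the laws
that its sites have in $\Pi_{j-1}$. By concavity, $I$ contributes at most
$M(I)\Ent\nu_I^0$ to $\Pi_{j-1}$. It contributes exactly $M(I)\Ent\nu_I^T$
to $\Pi_j$, and the other blocks contribute equally to both. Hence
\eqref{eq:gain} gives
\[
\Pi_j-\Pi_{j-1}\ge\frac{2^j}{2\Delta}\sum_{t=0}^{T-1}W_j^t .
\]
Choose $t_j\in\{0,\dots,T-1\}$ to minimize $W_j^t$. This is legitimate
because the laws $\nu_I^t$ do not depend on these choices. Summing over all
levels,
\begin{equation}\label{eq:W}
\sum_j2^jW_j^{t_j}\le\frac{2\Delta}T\,M(\Omega)\ln|\Omega|
\le\frac{12B}{\epsilon^2\tau}.
\end{equation}

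\emph{Step 5: from bridges to all open hops.}
The laws depend on the sample, so we need a bound that holds for all laws at
once. Let $\chi_p$ indicate that $p$ is sampled. For $j$-blocks $I,I'$, let
$C_{II'}$ be the sum of $q_p-\chi_p$ over the level-$j$ hops oriented from
$I$ to $I'$. Put
\[
Y_j=\max_{s,s'\in\{\pm1\}^{k_j}}\sum_{I,I'}C_{II'}s_Is'_{I'} .
\]
This variable does not depend on $\pi$. For $|z|\le1$ we have
$\Ex e^{z(q_p-\chi_p)}\le e^{z^2q_p}$, and on level $j$ we have
$\sum_pq_p\le\frac32\epsilon^{-4}k_j$. Summing over the sign choices gives
$\Ex\exp(\epsilon^2Y_j)\le4^{k_j}e^{3k_j/2}$. By Jensen's inequality,
\begin{equation}\label{eq:Y}
\Ex Y_j\le3\epsilon^{-2}k_j .
\end{equation}

Grothendieck's inequality (see \cite{GV}) states that
$|\sum C_{II'}\langle\phi_I,\phi_{I'}\rangle|\le2Y_j$ for all Euclidean
vectors $\phi_I$ of length at most one. Take $\phi_I=\sqrt{\nu_I^{t_j}}$ and
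$o_I=1$ on open blocks, and $\phi_I=0$ and $o_I=0$ on the others. For an
open hop $p$ between $I$ and $I'$, put
$\gamma_p=\|\phi_I-\phi_{I'}\|_2^2$. Summing over the open hops of level
$j$,
\begin{align*}
\sum_p(q_p-\chi_p)\gamma_p
&=2\sum_{I,I'}C_{II'}\big(o_Io_{I'}-\langle\phi_I,\phi_{I'}\rangle\big)\\
&\le6Y_j .
\end{align*}
Also $\sum_p\chi_p\gamma_p=W_j^{t_j}$. The Cauchy--Schwarz inequality gives
$f_p\le\sqrt{\gamma_p}\le\epsilon+\gamma_p/\epsilon$. Using \eqref{eq:W},
\begin{align*}
\sum_{p\text{ open}}2^{j_p}h_pf_p
&\le\epsilon B+\epsilon^3\tau\sum_j2^j\big(W_j^{t_j}+6Y_j\big)\\
&\le13\epsilon B+6\epsilon^3\tau\sum_j2^jY_j .
\end{align*}

It remains to count the hops that are not open. At most
$2\epsilon B/(2^jJ\tau)$ of the $j$-blocks have mass above $2^jJ/\epsilon$.
The level-$j$ hops at any one block contribute at most $3\tau2^j$, which
makes $6\epsilon B$ over all such blocks and levels. The hops at crowded
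blocks contribute at most $B_{\rm cr}$, the sum of $2^{j_v}b_v$ over the
sites $v$ whose $j_v$-block is crowded. Altogether,
\begin{equation}\label{eq:left}
\sum_p2^{j_p}h_pf_p\le19\epsilon B+B_{\rm cr}+6\epsilon^3\tau\sum_j2^jY_j .
\end{equation}
The right side does not depend on $\pi$. Since
$\Ex B_{\rm cr}\le\epsilon B$, its expectation is at most $38\epsilon B$ by
\eqref{eq:kj} and \eqref{eq:Y}.

\emph{Step 6: averaging.}
For a fixed sample and a given $\pi$, the laws, the fractions $f_p$ and the
vector $A$ are computable by polynomially many matrix products. By
\eqref{eq:tree} and Lemma~\ref{lm:mw}, an average of polynomially many of
these routings has $A_e=O(\tau L)$ on every tree link. Use this average,
with the averaged fractions $f_p$. The bound on bridge crossings and
\eqref{eq:left} hold for each routing, and hence for the average.
\end{proof}

We now add up the rounds.

\begin{theorem}\label{thm:round}
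Given any skeleton $F$ and fractional routing $x$, the steps of
\textbf{Sample-and-Mix} after line~1 run in polynomial time and return a
schedule of expected energy $O(|F|+\Gamma_F(x)\log m)$.
\end{theorem}
\begin{proof}
Write $\Gamma=\Gamma_F(x)$. Let $u_e^r=\sum_KN(y_e^K)$ for the pending loads
at the start of round $r$, and let $U^r=\sum_eu_e^r$. By
Lemma~\ref{lm:conf}, $u_e^0\le1/L$ and $U^0\le\min\{\Gamma,m\}$.

Lemma~\ref{lm:hop}(b) gives $u_e^{r+1}\le c(u_e^r+U^r/m)$. By
Lemma~\ref{lm:hop}(a),(c) and Lemma~\ref{lm:mix}(b), the expectation of
$U^{r+1}$, conditioned on the earlier rounds, is at most
\[
(18\eta+38\cdot68\,\epsilon\,\eta^{1-\alpha})U^r=\delta U^r .
\]
Consequently
\begin{equation}\label{eq:decay}
u_e^r\le(2c)^r/L\ \text{ always},\qquad\Ex U^r\le\delta^rU^0 .
\end{equation}
In particular $B/\tau\le68m(4c)^R=m^{O(1)}$ in every round. The copying in
line~5 therefore leaves $m^{O(1)}$ sites, and it ensures
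$b_v\le\epsilon^4\tau$, as Lemma~\ref{lm:mix} requires. Path decomposition
keeps the number of strands polynomial, so the running time is polynomial.

Let $Z_e^r$ count the paths through $e$ sampled in round $r$, over all
trees. Conditioned on the earlier rounds, it is a sum of independent
Bernoulli variables. By Lemma~\ref{lm:hop}(b), its mean is at most
$c\,\epsilon^{-4}2^rL(u_e^r+U^r/m)$. Each of these means is $O((4c)^r)$, and
their sum over $e$ is $O(2^rLU^r)$. By \eqref{eq:ros}, \eqref{eq:decay} and
the choice of $\delta$,
\begin{equation}\label{eq:Z}
\begin{split}
\Ex\sum_e(Z_e^r)^\alpha
&=O\big((4c)^{r(\alpha-1)}(2\delta)^rL\Gamma\big)\\
&=O(2^{-r}L\Gamma).
\end{split}
\end{equation}
As the $Z_e^r$ are integers, it follows that $\Ex|H|=O(|F|+L\Gamma)$.

We next exhibit a fractional routing $x'$ in $H$. It consists of the settled
strands of Lemma~\ref{lm:conf}, the collections of Lemma~\ref{lm:mix}(a)
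from all rounds, and the last pending strands moved onto their trees. Each
of those last strands uses at least one link, so together they put $N$-value
at most $U^R$ on a tree link. By \eqref{eq:decay},
\[
\Ex(U^R)^\alpha\le\big(m(2c)^R\big)^{\alpha-1}\delta^Rm
\le m^\alpha4^{-R}\le1 .
\]
The trees are disjoint, and $\tau L=2^{-r}$ in round $r$. Hence
$x'_e\le x_e+\zeta'_e$, where
\[
N(\zeta'_e)=O\Big((1+U^R)\one_{F'}(e)+\sum_r2^{-r}Z_e^r\Big).
\]
Jensen's inequality with the weights $2^{-r}$, together with \eqref{eq:Z},
gives $\Ex\sum_eN(\zeta'_e)^\alpha=O(|F|+L\Gamma)$. Since
$\kappa(\zeta'_e)\le1+N(\zeta'_e)^\alpha$ and $x'$ is supported on $H$,
\[
\Psi(x')=O\Big(\Psi(x)+|H|+\sum_eN(\zeta'_e)^\alpha\Big).
\]
This has expectation $O(|F|+L\Gamma)$. The routing found in the last line
has $\Psi$-value at most $2\Psi(x')$, and Lemma~\ref{lm:round} completes the
proof.
\end{proof}

\begin{theorem}\label{thm:main}
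Fix $\alpha>1$. On undirected networks of $m$ identical links with power
function $\sigma+\mu x^\alpha$ and no rate cap, DCFSR has a randomized
polynomial-time algorithm that routes each flow on one path, always meets
every deadline, and has expected energy $O(\log m)\cdot\OPT$.
\end{theorem}
\begin{proof}
For $\sigma>0$, combine Lemma~\ref{lm:skel}, Theorem~\ref{thm:round} and
$\Phi^*=O(\OPT)$. For $\sigma=0$, scale to $\mu=1$ and run only the last
line, with $H=E$. The term $|H|$ then disappears from Lemma~\ref{lm:round},
and $\Psi(x^*)=O(\OPT)$ by \eqref{eq:01} and Lemma~\ref{lm:avr}.
\end{proof}

A simple second algorithm covers networks that are very large compared with
the number of flows.

\begin{corollary}\label{cor:min}
Under the assumptions of Theorem~\ref{thm:main}, the expected ratio can be
made $O(\min\{\log m,\,n^{\alpha-1}\log2n\})$.
\end{corollary}
\begin{proof}
We may assume $\sigma>0$. By \eqref{eq:01}, the energy of a single-path
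routing at rates $s_i$ lies between $\sum_{e\in E_a}(1+\kappa(x_e))$ and
$n^{\alpha-1}$ times this sum. Minimizing the sum is a uniform buy-at-bulk
problem with demands $\|s_i\|_\alpha^\alpha$, which has a polynomial-time
$O(\log2n)$-approximation \cite{AA,FRT}. Return the cheaper of this schedule
and that of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Tightness of the Rounding}

The usual high-girth example shows that Theorem~\ref{thm:round} is nearly
best possible. It limits the rounding, and is not a hardness result.

\begin{theorem}\label{thm:gap}
For infinitely many $m$ there are an instance, a skeleton $F$ and a
fractional routing $x$ with
\[
\OPT=\Omega\Big(\frac{\log m}{\log\log m}\Big)\big(|F|+\Gamma_F(x)\big).
\]
\end{theorem}
\begin{proof}
For $d\ge3$ there is a connected $d$-regular graph of girth at least $d$
with $d^{O(d)}$ nodes \cite{ES}. Thus $d=\Omega(\log m/\log\log m)$. Between
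the ends of each link, place a flow of size $1/d$ with span $[0,1]$. Let $F$
be a spanning tree, and let $x$ send each flow over its own link. Then
$|F|+\Gamma_F(x)=O(m/d)$.

In any schedule, a used link costs at least $1$ and at least the amount of
data it carries. The flow of an unused link crosses at least $d-1$ links.
The energy is therefore at least
$\max\{|E_a|,\,(m-|E_a|)(d-1)/d\}=\Omega(m)$.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Energy-Efficient Routing}

DCFSR, its strong NP-hardness and its first approximation algorithm are due
to Wang \emph{et al.}\ \cite{Wang}. The static problem was introduced by
Andrews \emph{et al.}\ \cite{AFZZ}, who also proved a polylogarithmic
inapproximability bound under a standard complexity assumption. Andrews,
Antonakopoulos and Zhang \cite{AAZ} gave a polylogarithmic ratio, and
Antoniadis \emph{et al.}\ \cite{AIK} improved it to $O(\log^\alpha n)$.
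These results allow a cost multiplier on each link, which we do not treat.
The algorithm of \cite{AIK} adds sampled paths to a Steiner forest, and is
the closest precedent for ours. Its analysis uses cut sparsification and the
flow--cut gap, where we use coupled walkers. Krishnaswamy \emph{et al.}\
\cite{KNPS} handle power consumed at nodes.

For static traffic without idle power, Makarychev and Sviridenko \cite{MS}
obtain a constant ratio. For heterogeneous links with idle power, the ratios
of \cite{EKLS,NW,LLN} grow linearly in the largest value of
$(\sigma/\mu)^{1/\alpha}$. Gholami and Hajiaghayi \cite{GH} recently gave a
logarithmic ratio for nonuniform buy-at-bulk design, where costs are
subadditive. None of these routing results involves release times or
deadlines.

\subsection{Network Design and Random Walks}

Several of our tools come from other settings. The linear term $\kappa$
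follows Azar and Epstein \cite{AE}. Lemma~\ref{lm:conf} uses the cluster
growth of \cite{GW} with the pruning rule of \cite{BHM}. Turning length
guarantees into congestion guarantees by multiplicative weights follows
R\"acke \cite{Rac}. Walkers that move along a tour and cross chords one
length class at a time appear in Bodwin's analysis of light spanners
\cite{Bod}. Entropy is a known potential in cut-matching games
\cite{KKOV,HHG}, and Benjamini \emph{et al.}\ \cite{BDKY} use its increments
to compare walks started at neighboring nodes. The use of Grothendieck's
inequality to control a sparse random sample follows Gu\'edon and Vershynin
\cite{GV}. What we add is the reduction of time-dependent traffic to hop
systems, and the routing of those systems with low congestion across all
levels at once.

\section{Conclusions}\label{sec:conc}

For fixed $\alpha>1$, DCFSR on $m$ identical undirected links without a rate
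cap can be approximated within $O(\log m)$ in expectation, whatever the
number, sizes and spans of the flows. The rounding behind this bound is
tight up to a factor $O(\log\log m)$. We leave open whether that factor can
be removed, and whether $\log m$ can be replaced by $\log n$ when the
network is superpolynomially larger than the number of flows.

\end{document}
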